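# Fast Spectral Clustering without Fast Spectral Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a normalized affinity matrix on $n$ points can be approximated from $O(l)$ entries per point. Known guarantees can exceed the optimal rank-$r$ spectral-norm error $\lambda_{r+1}$ by a power of $n/l$. We show that for the Gaussian kernel, and for every other infinitely divisible kernel, a factor $\log n/\log l$ suffices in any dimension. For $l\ge\ln^{36}n$ the error is $O(\lambda_{r+1}\log n/\log l+l^{-1/36})$ outside a fraction $rl^{-1/18}$ of the rows and columns. Nothing is excluded if the top $r$ eigenvectors are incoherent. When $r$ is at most a small multiple of $\log l/\log\log n$, a Nyström method that discards large entries achieves this in time linear in $n$. For larger $r$, a second algorithm reads equally few entries but takes polynomial time. No algorithm that only reads entries improves the factor by more than a constant, and for general positive semidefinite affinities the factor is $\Omega(\sqrt{n/l})$. Given an eigengap, incoherence and a degree lower bound, we deduce that the spectral embedding can be approximated in time $O(n^{1+a})$ for every $a>0$, however slowly the eigenvalues tend to zero.

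**Keywords:** spectral clustering, Nyström method, Gaussian kernel, infinitely divisible matrices, query complexity, lower bounds

## 1 Introduction

Normalized spectral clustering (Ng et al., 2001) groups $n$ points using a few eigenvectors of an $n\times n$ affinity matrix. On large datasets, even writing this matrix down is too expensive. The Nyström method (Williams and Seeger, 2001; Fowlkes et al., 2004) works with only $l$ of its columns.

Choromanska et al. (2013) asked when uniformly sampled columns give a clustering comparable to the one obtained from the full matrix. They proposed that tighter clusters, meaning a smaller second eigenvalue within each cluster, should permit fewer columns. Their analysis does not determine this tradeoff. It rests on a Frobenius error of order $\epsilon n$ with $l\ge64r/\epsilon^4$ columns, whereas the entire normalized Laplacian has Frobenius norm at most $2\sqrt n$.

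Other guarantees depend on the whole tail of the spectrum $\lambda_1\ge\lambda_2\ge\cdots$. Under incoherence, uniform sampling has spectral error $O(n/l)\lambda_{r+1}$ (Gittens, 2011). Ridge leverage sampling pays for the sum of the tail (Musco and Musco, 2017). The sublinear algorithms of Musco and Woodruff (2017) and Bakshi et al. (2020) pay for its sum of squares. The eigenvector bounds of Bhattacharjee et al. (2026) scale with the trace, the Frobenius norm, or $n$ times the largest entry. If all eigenvalues after the $r$-th equal $\theta$, none of these bounds is better than about $\theta\sqrt{n/l}$. For constant $\theta$ they therefore require nearly all the entries.

A separate line of work uses the coordinates of the points. Kernel density estimation (Charikar et al., 2020) gives the top eigenvector of a Gaussian kernel matrix in time $n^{1.173+o(1)}$ (Backurs et al., 2021; Shah et al., 2025). Spectral sparsifiers can be built for slowly varying kernels (Alman et al., 2020), or when all entries are bounded below (Bakshi et al., 2023). Those results need no spectral decay and are incomparable with ours. We treat the kernel as a black box, as the Nyström method does, and our lower bounds concern only this model.

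We prove that for infinitely divisible kernels only the *height* of the tail matters. Under incoherence, and up to a small additive term, $O(nl)$ entries give error $O(\lambda_{r+1}\log n/\log l)$, and this factor is optimal. The tightness of the clusters thus appears in the exponent: at fixed accuracy and fixed $r$, a small constant tail height $\theta$ costs $n^{\Theta(\theta)}$ columns in the worst case. For general positive semidefinite affinities it costs $\Omega(\theta^2n)$.

The reason is structural. A Gaussian affinity graph with few large eigenvalues cannot resemble a sparse expander, because its large entries must form a matrix of small spectral norm (Lemma 4). The proof is related to the Poincaré argument showing that expanders embed poorly in Hilbert space (Linial et al., 1995). Our algorithms also use three known devices: two-sided sampling (Frieze et al., 2004), landmark multidimensional scaling (de Silva and Tenenbaum, 2004), and entrywise sampling (Achlioptas and McSherry, 2007). The results are asymptotic. We have not optimized constants or exponents, and we report no experiments.

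## 2 Approach

We write $\|\cdot\|$ for the spectral norm, $|\cdot|$ for the Euclidean norm, $\circ$ for the entrywise product, and $M_V$ for the principal submatrix on $V$. PSD means positive semidefinite. The letter $c$ denotes absolute constants, $n$ is sufficiently large, and arithmetic is exact.

### 2.1 Spectral Clustering Algorithm

Given points $s_1,\dots,s_n$ and a kernel $\kappa$ with $\kappa(s,s)=1$, put
$$K_{ij}=\kappa(s_i,s_j),\qquad d_i=\sum_jK_{ij},\qquad D=\operatorname{diag}(d_i),\qquad N=D^{-1/2}KD^{-1/2}.$$
The normalized Laplacian is $I-N$. Ng et al. (2001) delete the diagonal of $K$, and we keep it. If all $d_i\ge2$, the two versions of $N$ differ by $O(1/\min_id_i)$ in norm.

Let $1=\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $N$, with orthonormal eigenvectors $u_t$. Spectral clustering forms $X=(u_1,\dots,u_k)$, rescales its rows to unit length to obtain $Y$, and clusters the rows of $Y$. We measure coherence by
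$$\mu_r=n\max_i\sum_{t\le r}\lambda_tu_t(i)^2.$$

### 2.2 Infinitely Divisible Kernels

A symmetric matrix with positive entries is *infinitely divisible* if all its positive entrywise powers are PSD. This holds for the kernels $e^{-|s-s'|^2}$, $e^{-|s-s'|}$, $e^{-\|s-s'\|_1}$ and $(1+|s-s'|^2)^{-\beta}$, $\beta>0$, at every bandwidth and in every dimension.

Call $M$ *admissible* if it is infinitely divisible and $\|M\|\le1$. If $K$ is infinitely divisible, then $N$ is admissible. By the theorem of Schoenberg (1938), for every admissible $M$ there are $x_1,\dots,x_n\in\mathbb R^n$ with
$$M_{ij}=\sqrt{M_{ii}M_{jj}}\;e^{-|x_i-x_j|^2/2}.\tag{1}$$
The algorithms are not given these vectors.

### 2.3 Uniform Sampling

Throughout the upper bounds,
$$\ln^{36}n\le l\le n,\qquad b=l^{1/36}\ge\ln n.$$
A *sample* is a list of $l$ independent uniform indices. We use the matrix Bernstein inequality.

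**Theorem 1 (Tropp, 2012).** *Let $Z_t$ be independent mean-zero matrices with at most $n$ rows and columns. Suppose that $\|Z_t\|\le a$, and that $\sum_t\mathbb EZ_tZ_t^\top$ and $\sum_t\mathbb EZ_t^\top Z_t$ have norm at most $v$. Then*
$$\Pr\Big[\big\|\textstyle\sum_tZ_t\big\|\ge s\Big]\le2n\exp\Big(-\frac{s^2}{2v+2as/3}\Big).$$

In particular, if $R_1,\dots,R_l$ are i.i.d. matrices of norm at most $b^{12}$, we may take $v=b^{-12}$ and $a=2b^{-24}$ to get
$$\Pr\Big[\big\|\tfrac1l\textstyle\sum_tR_t-\mathbb ER_1\big\|>b^{-5}\Big]\le2ne^{-b^2/4}\le n^{-3}.\tag{2}$$

## 3 Fast Spectral Clustering Algorithm

The first algorithm is a regularized Nyström method that ignores unusually large entries. Define the *clipped* matrix $A$ by $A_{ij}=M_{ij}$ if $M_{ij}\le b^6/n$, and $A_{ij}=0$ otherwise.

> **Algorithm 1** Clipped Nyström method
>
> **Input:** admissible $M$, sample size $l$. **Output:** $\tilde M$ in factored form.
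>
> 1. Draw independent samples $\mathcal I,\mathcal J$ and read their columns.
> 2. Set $C=\sqrt{n/l}\,A(:,\mathcal J)$, $C'=\sqrt{n/l}\,A(:,\mathcal I)$ and $W=(n/l)A(\mathcal I,\mathcal J)$.
> 3. Return $\tilde M=C(W^\top W+b^{-2}I)^{-1}W^\top C'^\top$.

The second algorithm compares each entry with a prediction instead of a fixed threshold. For an affine subspace $U\subseteq\mathbb R^n$, write $x_i=x_i^\parallel+x_i^\perp$, where $x_i^\parallel$ is the nearest point of $U$. Define
$$G_{ij}=\langle x_i^\perp,x_j^\perp\rangle,\qquad\hat M_{ij}=M_{ij}e^{-G_{ij}}.$$
By (1),
$$\hat M_{ii}=M_{ii}e^{-|x_i^\perp|^2},\qquad\hat M_{ij}=\sqrt{\hat M_{ii}\hat M_{jj}}\;e^{-|x_i^\parallel-x_j^\parallel|^2/2}.\tag{3}$$

Suppose $U$ is the affine hull of the sampled points. The diagonal and the sampled columns give $|x_i-x_j|^2=\ln(M_{ii}M_{jj}/M_{ij}^2)$ for every $i$ and every sampled $j$. Taking one sampled point as the origin, we obtain $|x_i|$ and the inner products of $x_i$ with a spanning set of $U$. Least squares then gives $x_i^\parallel$, in coordinates on $U$, and $|x_i^\perp|$. So all of $\hat M$ can be computed without further reads.

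> **Algorithm 2** Affine Nyström method with entry sampling
>
> **Input:** admissible $M$, sample size $l$. **Output:** sparse $\tilde M$.
>
> 1. Draw independent samples $\mathcal I,\mathcal J$. Read their columns and the diagonal.
> 2. Compute $\hat M$ for the affine hull $U$ of the sampled points.
> 3. Set $\Phi=\hat M+\mathbf1\mathbf1^\top/n$, and let $u$ be its positive top eigenvector.
> 4. Independently for $i\le j$, select $(i,j)$ with probability $\rho_{ij}=\min\{1,\ l\Phi_{ij}(u_i/u_j+u_j/u_i)\}$, and read the selected entries.
> 5. Set $\tilde M_{ij}=\tilde M_{ji}=M_{ij}/\rho_{ij}$ if $(i,j)$ was selected and $M_{ij}\le b\Phi_{ij}$. Set all other entries to zero.

In clustering we can evaluate $K$, but the degrees that define $N$ are unknown. This causes no difficulty for the first method. The degree of a sampled point is the sum of its column, and every other degree cancels when the rows are normalized.

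> **Algorithm 3** Fast spectral clustering
>
> **Input:** data, kernel $\kappa$, integers $k\le l$. **Output:** embedding $\tilde Y$ and a $k$-clustering.
>
> 1. Draw independent samples $\mathcal I,\mathcal J$. Evaluate their columns of $K$ and their degrees.
> 2. Form the matrix $W$ of Algorithm 1 for $M=N$.
> 3. Let $\Sigma$ and $\Psi$ hold its top $k$ singular values and right singular vectors.
> 4. Rescale the rows of $K(:,\mathcal J)\operatorname{diag}(d_j^{-1/2})_{j\in\mathcal J}\,\Psi\Sigma^{-1}$ to unit length to obtain $\tilde Y$.
> 5. Cluster the rows of $\tilde Y$.

A row that is zero or undefined in step 4 is replaced by an arbitrary unit vector.

**Theorem 2.** *Algorithm 1 reads at most $2nl$ entries and uses $O(nl+l^3)$ operations. Algorithm 2 reads at most $7nl$ entries in expectation and runs in polynomial time. Algorithm 3 computes $\tilde Y$ with at most $2nl$ kernel evaluations and $O(nlk+l^3)$ operations.*

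*Proof.* Only step 4 of Algorithm 2 needs comment. Lemma 1 below gives $\|\Phi\|\le2$, so $\sum_{i,j}\rho_{ij}\le2l\sum_i(\Phi u)_i/u_i\le4nl$. ∎

## 4 Performance Guarantees

Say that $M$ is *$(r,\theta)$-split on $V$* if
$$M_V=F+E,\qquad F,E\succeq0,\qquad\operatorname{rank}F\le r,\qquad\|E\|\le\theta,\qquad F_{ii}\le b^2/n.$$
Every admissible $M$ is $(r,\lambda_{r+1}(M))$-split on a set that omits at most $rn/b^2$ indices. To see this, take the best rank-$r$ approximation, whose trace is at most $r$, and omit the indices at which its diagonal exceeds $b^2/n$. For $M=N$, nothing is omitted when $\mu_r\le b^2$. The algorithms do not need to know $r$, $\theta$ or $V$.

### 4.1 Main Result

**Theorem 3.** *Let $M$ be admissible and $(r,\theta)$-split on $V$. With probability at least $1-1/n$, the output of Algorithm 2 satisfies*
$$\|(M-\tilde M)_V\|\le c\Big(\theta\,\frac{\ln n}{\ln l}+\frac1b\Big).\tag{4}$$
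*If $(\ln n)^{2r}\le b$, the same holds for Algorithm 1.*

Some condition on $V$ is unavoidable. A small all-ones block hidden in the identity cannot be found in substantially subquadratic time (Musco and Woodruff, 2017, Section 1.4), and such matrices are limits of Gaussian kernel matrices.

The next theorem compares Algorithm 3 with spectral clustering on the full matrix.

**Theorem 4.** *Let $K$ be infinitely divisible and $(\ln n)^{2r}\le b$. Assume the following.*

- *The indices are partitioned into sets on each of which $N$ is $(r,\theta)$-split, and the part of $N$ joining different sets has norm $\varphi$. A single set, with $\varphi=0$, is allowed.*
- *Every degree is at least $1/\mathcal C$ times the average degree.*
- *The gap $\Delta=\lambda_k^2-\lambda_{k+1}^2$ is positive.*

*Then with probability at least $0.9$ there is an orthogonal $k\times k$ matrix $O$ such that*
$$\frac1n\sum_i|\tilde Y_i-Y_iO|^2\le\frac{c\sqrt{\mathcal Ck}}{\Delta^{3/2}}\Big(\varphi+\theta\,\frac{\ln n}{\ln l}+\frac1b\Big).\tag{5}$$

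Taking the sets to be the clusters and $r=1$ gives the setting of Choromanska et al. (2013), with $\theta$ bounding the second eigenvalue of each diagonal block. If the rows of $Y$ lie near $k$ orthonormal vectors in mean square, as in the theorem of Ng et al. (2001), then (5) transfers this property to $\tilde Y$.

**Corollary 1.** *Consider a sequence of infinitely divisible affinity matrices with $n\to\infty$.*

*(a) Suppose that $k$, $\mathcal C$ and $1/\Delta$ are bounded, that $\mu_r=n^{o(1)}$ for each fixed $r$, and that $\lambda_j\le\omega(j)$ for a fixed function $\omega$ tending to zero. For each fixed $a\in(0,1/2]$, Algorithm 3 with $l=\lceil n^a\rceil$ computes $\tilde Y$ with $O(n^{1+a})$ evaluations and operations. With probability at least $0.9$, its error in (5) is $o(1)$.*

*(b) Suppose that $\lambda_j\le c_0j^{-\alpha}$, $\mu_j\le(j\ln n)^{c_0}$ and $\max_id_i/\min_id_i\le(\ln n)^{c_0}$, for known constants $\alpha,c_0>0$. Then $n(\ln n)^{O(1)}$ expected kernel evaluations and polynomial time suffice to find $\tilde N$ with $\|N-\tilde N\|\le1/\ln n$, with probability at least $1-1/n$.*

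Finally, the factor in (4) is optimal, and positive semidefiniteness cannot replace infinite divisibility.

**Theorem 5.** *In each case below there is a random affinity matrix with equal degrees and $\mu_2\le2$. The stated error is incurred with probability $1-O(1/n)$ by every adaptive randomized algorithm that reads at most $nl$ entries.*

*(a) Let $l\ge w\ge50$ be integers, $0<\theta\le1/50$ and $n=2(200wl)^w$. The matrix is Gaussian, $\lambda_3\le\theta$, and*
$$\|N-\tilde M\|\ge\frac1{440}\min\Big\{1,\ \theta\,\frac{\ln n}{\ln l}\Big\}.$$

*(b) Let $4\mid n$ and $1\le l\le n/c$. The matrix is PSD and entrywise nonnegative, $\lambda_3=O(\sqrt{l/n})$, and $\|N-\tilde M\|\ge1/20$.*

*In both cases, with the same probability, a bipartition output by such an algorithm differs from the sign partition of $u_2$ on at least $n/8$ points.*

### 4.2 Theoretical Analysis

Fix an admissible $M$ that is $(r,\theta)$-split on $V$. Note that $\|F\|\le1$. We repeatedly use the Schur product theorem, which says that entrywise products of PSD matrices are PSD.

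**Lemma 1.** *For every affine subspace $U$, we have $0\preceq\hat M\preceq M$.*

*Proof.* By (3), $\hat M$ is a rescaled Gaussian kernel matrix. Moreover, $M-\hat M=\sum_{t\ge1}\hat M\circ G^{\circ t}/t!$, and each term is PSD. ∎

Call a symmetric matrix $H$ supported on $V\times V$ a *heavy part* if each nonzero entry satisfies $H_{ij}=M_{ij}\ge1/n$. By (1) and $M_{ii}\le1$,
$$H_{ij}\ne0\quad\Longrightarrow\quad|x_i-x_j|^2\le2\ln n.\tag{6}$$
Put $R=\lceil\log_2n\rceil\sqrt{2\ln n}$ and $B_z=\{i\in V:|x_i-x_z|\le R\}$. The next lemma reduces the analysis to a single ball.

**Lemma 2.** *Every heavy part satisfies $\|H\|\le\sqrt2\max_{z\in V}\|H_{B_z}\|$.*

*Proof.* Let $m=\lceil\log_2n\rceil$. By (6), a closed walk of length $2m$ from $z$ along nonzero entries stays in $B_z$. Hence
$$\|H\|^{2m}\le\sum_z(H^{2m})_{zz}\le n\max_z\|H_{B_z}\|^{2m}.\qquad∎$$

The following inequality is the central step. It limits the weight that a heavy part can place on entries where $M$ greatly exceeds $\hat M$.

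**Lemma 3.** *Let $H$ be a heavy part with $\eta=\|H\|>0$, and let $f\ge0$ be a unit vector with $Hf=\eta f$. Define the probability distribution $Q_{ij}=f_iH_{ij}f_j/\eta$. For any affine subspace $U$, put $h=\sum_{i,j}Q_{ij}(G_{ij}-1)_+$. Then*
$$(\eta-\theta)h\le\theta(1+\ln n)+f^\top(F\circ G)f.$$

*Proof.* All matrices here are restricted to $V$. The function $\psi(t)=te^t-e^t+1$ is nonnegative and satisfies $\psi(t)\ge e^t(t-1)_+$. Since $M_{ij}=\hat M_{ij}e^{G_{ij}}$,
$$\eta h\le\sum_{i,j}f_if_j\hat M_{ij}\psi(G_{ij})=f^\top(M\circ G)f-f^\top(M-\hat M)f.$$
The last quadratic form is nonnegative by Lemma 1. Also $(\theta I-E)\circ G\succeq0$. Therefore
$$\eta h\le f^\top(F\circ G)f+\theta\sum_if_i^2G_{ii}.$$
Both marginals of $Q$ equal $(f_i^2)_i$. Using (6) and $|x_i^\perp-x_j^\perp|\le|x_i-x_j|$, we get
$$\sum_if_i^2G_{ii}=\sum_{i,j}Q_{ij}\Big(\tfrac12|x_i^\perp-x_j^\perp|^2+G_{ij}\Big)\le\ln n+1+h.$$
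Substitute this into the previous inequality. ∎

We apply Lemma 3 twice. The first time, $U$ is chosen to make the last term vanish, and it is used only in the proof.

**Lemma 4.** *If $(\ln n)^{2r}\le b$, the clipped matrix satisfies $\|(M-A)_V\|\le c(\theta\ln n/\ln l+1/b)$.*

*Proof.* By Lemma 2 it suffices to bound $\eta=\|H\|$ for $H=(M-A)_{B_z}$, padded with zeros. Assume $\eta>0$. The Perron–Frobenius theorem supplies a vector $f$ as in Lemma 3, supported on $B_z$. Write $F=\sum_{t\le r}g_tg_t^\top$ and choose
$$U=x_z+\operatorname{span}\Big\{\sum_if_ig_t(i)(x_i-x_z):t\le r\Big\}.$$
Then $f^\top(F\circ G)f=\sum_t\big|\sum_if_ig_t(i)x_i^\perp\big|^2=0$.

We next bound the trace of $\hat M_{B_z}$. The points $x_i^\parallel$, $i\in B_z$, lie in a ball of radius $R$ and dimension at most $r$. By the standard volume bound they can be divided into at most $(1+4R)^r\le(\ln n)^{2r}\le b$ cells of diameter at most one. Let $v_i=\hat M_{ii}^{1/2}$ on one cell, and $v_i=0$ elsewhere. Equation (3) and Lemma 1 give
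$$e^{-1/2}|v|^4\le v^\top\hat Mv\le|v|^2,$$
so $|v|^2\le2$. Summing over the cells gives $\operatorname{tr}\hat M_{B_z}\le2b$.

It follows that $T=\{i\in B_z:\hat M_{ii}>b^5/n\}$ has at most $2n/b^4$ elements. Hence $\|F_T\|\le\operatorname{tr}F_T\le2/b^2$. Since $0\le Hf\le Mf$ entrywise,
$$\eta|f_T|=|(Hf)_T|\le|(Ff)_T|+|(Ef)_T|\le\sqrt{\|F_T\|\,\|F\|}+\theta\le\frac{\sqrt2}b+\theta.$$
If $\eta\le2(\theta+\sqrt2/b)$, we are done.

Otherwise $|f_T|^2\le1/4$, so $Q$ gives mass at least $1/2$ to pairs with both ends outside $T$. Each such pair in the support of $Q$ has $M_{ij}>b^6/n$ and, by (3), $\hat M_{ij}\le b^5/n$. Thus $G_{ij}>\ln b$ on these pairs, and
$$h\ge\frac{\ln b-1}2\ge\frac{\ln l}{144}.$$
Lemma 3 now yields $\eta\le\theta+144\,\theta(1+\ln n)/\ln l$. ∎

The second time, $U$ is the affine hull of the samples, and the rank of $F$ plays no role.

**Lemma 5.** *In Algorithm 2, let $A'$ be $M$ with every entry $M_{ij}>b\Phi_{ij}$ replaced by zero. With probability at least $1-2n^{-2}$,*
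$$\|(M-A')_V\|\le c(\theta\ln n/\ln l+1/b).$$

*Proof.* Every removed entry has $M_{ij}>1/n$ and $G_{ij}>\ln b$. So $(M-A')_V$ is a heavy part, and by Lemma 2 it suffices to bound $\eta=\|(M-A')_{B_z}\|$ for every $z$.

If $|B_z|\le n/b^3$, then $\eta\le\|M_{B_z}\|\le\operatorname{tr}F_{B_z}+\theta\le1/b+\theta$.

Otherwise $\mathcal I$ contains some $o\in B_z$, except with probability $e^{-l/b^3}\le n^{-3}$. Condition on $\mathcal I$. Put $v_i=x_i-x_o$ for $i\in B_z$, and $v_i=0$ elsewhere. Since $|v_i|^2\le4R^2\le b^{12}$, (2) shows that, except with probability $n^{-3}$,
$$\Big\|\frac1n\sum_iv_iv_i^\top-\frac1l\sum_{j\in\mathcal J}v_jv_j^\top\Big\|\le b^{-5}.$$
Project onto the directions orthogonal to $U$. This annihilates every $v_j$ with $j\in\mathcal J$ and sends $v_i$ to $x_i^\perp$ for $i\in B_z$. Hence $\|G_{B_z}\|\le nb^{-5}$, and the Schur product theorem gives
$$(F\circ G)_{B_z}\preceq nb^{-5}(F\circ I)_{B_z}\preceq b^{-3}I.$$
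If $\eta>0$, Lemma 3 applies with $h\ge\ln b-1$, and gives
$$\eta\le\theta+\frac{\theta(1+\ln n)+b^{-3}}{\ln b-1}.$$
A union bound over $z$ completes the proof. ∎

*Proof of Theorem 3.* Consider Algorithm 1. Every column of $A$ and every row of $C$ has squared length at most $b^{12}/n$. Apply (2) to $\mathcal J$, and then twice to $\mathcal I$ with $\mathcal J$ fixed. With probability at least $1-3n^{-3}$,
$$\|CC^\top-A^2\|,\quad\|W^\top W-C^\top C\|,\quad\|W^\top C'^\top-C^\top A\|\ \le\ b^{-5}.\tag{7}$$
Since $0\le A\le M$ entrywise, $\|A\|\le1$, and so $\|C\|\le2$.

Let $\tau=b^{-2}$. For PSD matrices $P,P'$, the resolvent identity gives
$$\|(P+\tau I)^{-1}-(P'+\tau I)^{-1}\|\le\|P-P'\|/\tau^2.$$
The last two bounds in (7) therefore place $\tilde M$ within $c/b$ of
$$C(C^\top C+\tau I)^{-1}C^\top A=A-\tau(CC^\top+\tau I)^{-1}A.$$
By the first bound, the last term has norm at most
$$b^{-3}+\tau\|(A^2+\tau I)^{-1}A\|\le b^{-3}+\sqrt\tau/2.$$
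Thus $\|\tilde M-A\|\le c/b$, and Lemma 4 gives (4).

For Algorithm 2, condition on $\mathcal I$ and $\mathcal J$. Then $\tilde M-A'$ is a sum of independent mean-zero symmetric matrices, one for each pair $i\le j$ with $\rho_{ij}<1$. For these pairs,
$$A'_{ij}/\rho_{ij}\le(b/l)\min\{1,\ u_j/u_i,\ u_i/u_j\}.$$
Each summand therefore has norm at most $b/l$. The sum of their expected squares is diagonal, and its $i$-th entry is at most
$$\sum_jb\Phi_{ij}\cdot\frac bl\,\frac{u_j}{u_i}=\frac{b^2}l\|\Phi\|\le\frac{2b^2}l.$$
Theorem 1 gives $\|\tilde M-A'\|\le1/b$, except with probability $n^{-3}$. Lemma 5 then gives (4). ∎

*Proof of Theorem 4.* Let $H=N-A$, which is entrywise nonnegative. Lemma 4 bounds its diagonal blocks, and the remaining part has norm at most $\varphi$. Hence
$$\|H\|\le\delta:=c(\varphi+\theta\ln n/\ln l+1/b).$$
The left side of (5) is at most $4$, so we may assume $\delta\le\Delta/8$.

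On the event (7), $\|CC^\top-N^2\|\le3\delta$ and $\|W^\top W-C^\top C\|\le\delta$. By Weyl's inequality, every diagonal entry of $\Sigma^2$ is at least $\lambda_k^2-4\delta\ge\lambda_{k+1}^2+\Delta/2$.

Put $Z=C\Psi\Sigma^{-1}$. Since $W^\top W\Psi=\Psi\Sigma^2$,
$$\|Z^\top Z-I\|\le\frac{2\delta}\Delta\le\frac14,\qquad CC^\top Z-Z\Sigma^2=C(C^\top C-W^\top W)\Psi\Sigma^{-1}.$$
It follows that $\|N^2Z-Z\Sigma^2\|\le c\delta/\sqrt\Delta$. On the orthogonal complement of the columns of $X$, the eigenvalues of $N^2$ are at most $\lambda_{k+1}^2$. Treating each column separately, we find that $Z_\perp=(I-XX^\top)Z$ satisfies $\|Z_\perp\|_F\le c\sqrt k\,\delta/\Delta^{3/2}$.

Let $P=X^\top Z$, and let $O$ be an orthogonal polar factor of $P$. We have $P^\top P=Z^\top Z-Z_\perp^\top Z_\perp$, $\|Z_\perp\|\le2$ and $\|P-O\|_F\le\|P^\top P-I\|_F$. Therefore
$$\|Z-XO\|_F\le c\sqrt k\,\delta/\Delta^{3/2}.\tag{8}$$

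The rows of $\tilde Y$ are the normalized rows of $Z'=\sqrt{n/l}\,N(:,\mathcal J)\Psi\Sigma^{-1}$, which uses unclipped columns. Since $H\ge0$ and $\|\Psi\|_F=\sqrt k$, the triangle and Cauchy–Schwarz inequalities give
$$\sum_i|Z'_i-Z_i|\le\sqrt{\frac{2k}\Delta}\,\Big(\frac nl\sum_{j\in\mathcal J}(H\mathbf1)_j^2\Big)^{1/2}.$$
The expression in parentheses has expectation $|H\mathbf1|^2\le\delta^2n$. So it is at most $20\delta^2n$ with probability at least $0.95$. Together with (8), this gives
$$\sum_i|Z'_i-X_iO|\le c\sqrt{kn}\,\delta/\Delta^{3/2}.$$
Finally, $|X_i|^2\ge u_1(i)^2=d_i/\sum_jd_j\ge1/(\mathcal Cn)$, and
$$|\tilde Y_i-Y_iO|^2\le2|\tilde Y_i-Y_iO|\le4|Z'_i-X_iO|/|X_i|.$$
Averaging over $i$ proves (5). ∎

*Proof of Corollary 1.* (a) For each fixed $r$, Theorem 4 eventually applies with a single set and $\theta=\omega(r+1)$. Its bound is $O(\omega(r+1)/a)+o(1)$. Let $r$ grow sufficiently slowly with $n$.

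(b) Put $\beta=(\ln n)^{c_0}$, and compute $d_1$ from one column. The diagonal entries of $T=D/(\beta d_1)$ lie in $[\beta^{-2},1]$. The matrix $M=K/(\beta d_1)=T^{1/2}NT^{1/2}$ is admissible, and it is $(r,\lambda_{r+1})$-split on all indices when $\mu_r\le b^2$.

Let $\epsilon$ be any fixed negative power of $\ln n$. Choose $r$, and then $l$, to be large enough powers of $\ln n$. Algorithm 2 then gives $\|M-\tilde M\|\le\epsilon$.

Truncate the entries of $\tilde M\mathbf1$ to $[\beta^{-2},1]$ and place them on the diagonal of $\tilde T$. Then $\|T-\tilde T\|_F\le\epsilon\sqrt n$. Return $\tilde N=\tilde T^{-1/2}\tilde M\tilde T^{-1/2}$. With $\Lambda=(T\tilde T^{-1})^{1/2}$ we have
$$\|\tilde N-\Lambda N\Lambda\|\le\beta^2\epsilon,\qquad\|\Lambda\|,\ \|\Lambda-I\|\le\beta,\qquad\|\Lambda-I\|_F\le\beta^2\epsilon\sqrt n.$$
Separating the top $s$ eigenvalues of $N$ from the rest gives
$$\|\Lambda N\Lambda-N\|\le2\beta\|(\Lambda-I)N\|\le2\beta\big(\beta\lambda_{s+1}+\beta^2\epsilon\sqrt{\mu_s}\big).$$
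Choose $s$, and then $1/\epsilon$, to be large enough powers of $\ln n$. ∎

## 5 Lower Bounds

Both parts of Theorem 5 use two copies of one cluster. Let $K_0$ be a symmetric $m\times m$ matrix with unit diagonal. Suppose that each row has at most $pm$ off-diagonal entries different from a background value $\kappa_0$. Join two copies of $K_0$ by entries equal to $\kappa_0$, so that $n=2m$.

Label the points by pairs $(i,s)\in[m]\times\{\pm1\}$. Draw a uniform permutation $\pi$ of $[m]$ and independent uniform signs $\xi_i$, and let $(i,s)$ denote point $\pi(i)$ of copy $s\xi_i$. The unit vector $\sigma(i,s)=s\xi_i/\sqrt n$ indicates the two copies.

**Lemma 6.** *If an algorithm reads at most $m/(100p)$ entries and outputs a unit vector $v$, then $|\langle v,\sigma\rangle|\le3/4$ with probability $1-O(1/n)$.*

*Proof.* Fix the random bits of the algorithm. A query to $(i,s),(i',s')$ with $i=i'$ has a known answer. For $i\ne i'$, call the query a *hit* if $K_0(\pi(i),\pi(i'))\ne\kappa_0$. Any other query with $i\ne i'$ returns $\kappa_0$. After a hit we *expose* $i$ and $i'$ by revealing their values of $\pi$ and $\xi$. A hit is *new* if it exposes an index for the first time.

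Let $t=\lfloor m/4\rfloor$, and fix a set of $t$ query times. Simulate the algorithm on the assumption that its first $t$ new hits occur at exactly these times. At other times, answer a query with $i\ne i'$ and an unexposed endpoint by $\kappa_0$, without inspecting $\pi$. At each chosen time, expose the endpoints, and stop unless the query is a new hit.

At a chosen time, the last value of $\pi$ to be revealed is uniform among at least $m/2$ possibilities. So the simulation continues with conditional probability at most $2p$. Whenever the assumption is true, the simulation agrees with the real run. A union bound shows that the probability of at least $t$ new hits is at most
$$\binom{\lfloor m/(100p)\rfloor}{t}(2p)^t\le\Big(\frac{2em}{100t}\Big)^t\le2^{-t}.$$

Otherwise at most $m/2$ indices are exposed, and they contribute at most $1/\sqrt2$ to $|\langle v,\sigma\rangle|$. Given $\pi$ and the transcript, the remaining signs are independent and uniform. Their contribution has mean zero and variance at most $2/n$. Chebyshev's inequality finishes the proof. ∎

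*Proof of Theorem 5.* In both constructions the degrees are equal and known, so reading $K$ is equivalent to reading $N$. We will have
$$N=\mathbf1\mathbf1^\top/n+\lambda\sigma\sigma^\top+E,\qquad0\preceq E\preceq\theta I,\qquad E\mathbf1=E\sigma=0,\qquad\lambda>\theta.$$
Hence $\lambda_3\le\theta$, $\mu_2\le2$, and we may take $u_2=\sigma$.

Suppose that $\|N-\tilde M\|\le\lambda/10-\theta$. Then $\tilde M-\mathbf1\mathbf1^\top/n$ is within $\lambda/10$ of $\lambda\sigma\sigma^\top$, so its top right singular vector $v$ has $|\langle v,\sigma\rangle|\ge0.8$. If $p\le1/(200l)$, then $nl\le m/(100p)$, and Lemma 6 shows that
$$\|N-\tilde M\|>\lambda/10-\theta\tag{9}$$
with probability $1-O(1/n)$. Applying the lemma to a normalized sign vector proves the statement about bipartitions.

(a) Let $q=200wl$ and $m=q^w$. Choose $a\in(0,1)$ with $(1-a)/(1-a+aq)=\theta$. Represent the word $y\in[q]^w$ in copy $s$ by the point
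$$\sqrt{\ln(1/a)}\ \sum_{t=1}^we_{s,t,y_t},$$
where the vectors $e_{s,t,j}$ are orthonormal. The kernel $e^{-|x-x'|^2/2}$ gives
$$K_0=\big((1-a)I+a\mathbf1\mathbf1^\top\big)^{\otimes w},\qquad\kappa_0=a^w.$$
An entry differs from $\kappa_0$ only if the two words agree in some position. So we may take $p=w/q=1/(200l)$.

Put $\nu=(1-a+aq)^w$. The matrix $K_0$ has eigenvalue $\nu$ on the constants, and its other eigenvalues lie in $[0,\nu\theta]$. The block between the copies has row sums $\nu(1-\theta)^w$. Thus $N$ has the required form, with
$$\lambda=\frac{1-(1-\theta)^w}{1+(1-\theta)^w}\ge\tanh(\theta w/2)\ge0.46\min\{1,\theta w\}.$$
Since $\theta\le\min\{1,\theta w\}/50$, the right side of (9) is at least $\min\{1,\theta w\}/40$. Finally, $w\le l$ implies $\ln n\le11w\ln l$.

(b) There is a constant $c_1$ with the following property (Cook et al., 2018; Tikhomirov and Youssef, 2019). For all large even $m$ and all $3\le g\le m/2$, some $g$-regular graph on $m$ vertices has every nontrivial adjacency eigenvalue at most $c_1\sqrt g$ in absolute value.

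Take $g=\lfloor m/(200l)\rfloor$, and let $\Gamma$ be the adjacency matrix of such a graph. Set $K_0=I+\Gamma/(c_1\sqrt g)$ and $\kappa_0=0$. Then $K_0$ is PSD and nonnegative, and
$$p=g/m\le1/(200l),\qquad\lambda=1,\qquad\theta=2c_1/\sqrt g=O(\sqrt{l/n}).$$
If $n/l$ is a large enough constant or more, then $\theta\le1/20$, and (9) gives the claim. ∎

When $\theta w$ is large, the instance in (a) consists of two tight clusters of equal size, and each point has at most a fraction $e^{-\theta w}$ of its degree in the other cluster. Full spectral clustering separates them exactly. For fixed $\theta$ and $w$, every algorithm that only reads entries still needs a fixed positive power of $n$ evaluations per point.

Two questions remain open: the best additive term in (4), and whether the guarantee of Algorithm 2 can be achieved in time linear in $n$ for all $r$.
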